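# An Operational Characterization for ϵ-Common Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—The ϵ-common information restricts the Wyner common information to auxiliary variables that perturb the marginals only slightly. For two weakly dependent variables it is, to first order, the sum of the Hirschfeld-Gebelein-Rényi (HGR) correlations. However, it can exceed the Wyner common information by an arbitrarily large factor, so Wyner's coding theorems do not give it a meaning. We show that it is the exact first-order rate of distributed source simulation when the common random bits are slightly noisy. If the dependence has strength ϵ and each terminal sees the bits flipped with probability δ → 0, then the optimal rate is the Wyner common information when δ log(1/ϵ) → 0, and the ϵ-common information when δ log(1/ϵ) → ∞. This holds for any number of variables with pairwise interactions. For interactions of higher order, a fixed noise level changes the exponent of ϵ in the rate, and we determine this exponent.**

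## I. Introduction

For finitely valued random variables $X^d=(X_1,\dots,X_d)$ with joint distribution $P$, the Wyner common information [1], [2] is

$$C(P)\triangleq\min_{W:\ P_{X^d|W}=\prod_iP_{X_i|W}}I(W;X^d).\tag{1}$$

It is the least rate of common randomness from which $d$ terminals can simulate independent samples of $P$ without communicating.

To relate (1) to the HGR maximal correlation, Huang, Xu, Zheng, and Wornell [3] (see also [4]) studied the ϵ-common information, in which every $P_{X_i|W}(\cdot|w)$ must be close to $P_{X_i}$. For $d=2$, it equals $\|\tilde{\mathbf B}\|_*+o(\epsilon)$, where $\tilde{\mathbf B}$ is the canonical dependence matrix (CDM) and $\|\cdot\|_*$ is the nuclear norm. For $d>2$, they define it only for distributions whose interactions are pairwise.

As noted in [3, footnote 2], the restriction excludes auxiliary variables with very imbalanced distributions. This exclusion matters. Let $X_1,X_2$ be uniform on $N$ letters, forced to be equal with probability $\epsilon$ and independent otherwise. Then $\|\tilde{\mathbf B}\|_*=(N-1)\epsilon$, while the $W$ that reveals the forced letter, if any, gives $C(P)\le2\epsilon\log N$. It is therefore natural to ask whether the ϵ-common information is the answer to any coding problem.

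In this paper, we show that it answers Wyner's own problem once the common randomness is noisy. Let $R_\delta(P)$ be the optimal rate when each terminal sees each common bit flipped independently with probability $\delta$. For distributions $P_\epsilon$ of two variables with dependence of strength $\epsilon$, we prove that, as $\epsilon,\delta\to0$,

$$R_\delta(P_\epsilon)=\begin{cases}\|\tilde{\mathbf B}\|_*+o(\epsilon),&\delta\log(1/\epsilon)\to\infty,\\ C(P_\epsilon)+o(\epsilon),&\delta\log(1/\epsilon)\to0.\end{cases}\tag{2}$$

The same holds for $d$ variables with pairwise interactions, with the multivariate ϵ-common information in the first line (Theorems 9 and 10).

Furthermore, if the highest order of interaction is $k\ge3$ and $\delta\in(0,1/2)$ is fixed, then (Theorem 11)

$$R_\delta(P_\epsilon)=\epsilon^{\beta+o(1)},\qquad\beta=\frac{\max\{2,\ 1+(k-1)(1-2\delta)^2\}}{k}<1,\tag{3}$$

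although $C(P_\epsilon)=O(\epsilon)$. Hence noise accounts for both restrictions in [3]: the one on $W$ and the one on the interactions.

Simulation from noisy bits is an instance of the simulation capacity problem of Kamath and Anantharam [5], who list it as open and prove impossibility results by hypercontractivity. Wyner's scheme does not apply, since the terminals cannot reliably agree on even one fair bit [6], [7]. Much subsequent work concerns a single output sample [8], [9], and the block scheme of [10] improves on symbolwise processing only when the observations have a common part. Our noise model is that of [11]. The scale $\delta\log(1/\epsilon)$ is suggested by the result of Bogdanov and Mossel [12] that the best probability of agreeing on $b$ random bits decays as $2^{-\Theta(b\delta)}$. We are not aware of earlier results giving the constants in (2) or the exponent in (3).

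Our codebooks are random polynomials, as in Derrida's $p$-spin model [13] and Sourlas's codes [14]. We analyze them by the truncated second moment method familiar from soft covering [15]. Throughout, accuracy is measured by Wyner's normalized divergence; we do not claim achievability in total variation.

## II. Preliminaries and Definitions

Logarithms are natural. We fix $d\ge2$ and strictly positive marginals $P_{X_i}$, and write $P_0\triangleq\prod_iP_{X_i}$.

### A. Feature Functions and ϵ-Common Information

Let $\mathcal F_i$ be the space of zero-mean functions of $X_i$, let $\mathcal F_A\triangleq\bigotimes_{i\in A}\mathcal F_i$, and let $\|\cdot\|$ be the norm of $L^2(P_0)$. We fix a nonzero direction $h$ and consider, for small $\epsilon>0$,

$$P_\epsilon\triangleq P_0(1+\epsilon h),\qquad h=\sum_{|A|\ge2}h_A,\quad h_A\in\mathcal F_A.$$

The *order* $k$ is the largest $|A|$ with $h_A\ne0$. The class $\hat{\mathcal P}$ of [3] corresponds to $k=2$. We always assume $P_\epsilon\ge P_0/2$. The letter $c$ denotes positive constants that depend only on $P_0$ and $h$ and may change between occurrences.

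A feature $f\in\mathcal F_i$ with $f\ge-1$ represents the distribution $P_{X_i}(1+f)$. Such features are bounded by $c$, and

$$\mathsf D(f)\triangleq D\big(P_{X_i}(1+f)\,\|\,P_{X_i}\big)=\mathbb E_{P_{X_i}}[(1+f)\log(1+f)-f]$$

satisfies

$$\|f\|^2/c\le\mathsf D(f)\le\|f\|^2.\tag{4}$$

**Definition 1.** *With the minimum taken over jointly distributed random features $u_i\in\mathcal F_i$, let*

$$\Lambda(h)\triangleq\min\Big\{\frac12\sum_i\mathbb E\|u_i\|^2:\ \mathbb E[u_i\otimes u_{i'}]=h_{\{i,i'\}}\text{ for all }i<i'\Big\}.$$

This is half the least trace of a positive semidefinite block matrix with prescribed off-diagonal blocks. Hence the minimum is attained, and $\Lambda$ is positively homogeneous, convex, and continuous. Factoring an optimal matrix gives finitely many $f_{il}\in\mathcal F_i$ with

$$\sum_lf_{il}\otimes f_{i'l}=h_{\{i,i'\}},\qquad\frac12\sum_{i,l}\|f_{il}\|^2=\Lambda(h).\tag{5}$$

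This is the program [3, Eq. (42)], so for $k=2$ the ϵ-common information of $P_\epsilon$ is $\epsilon\Lambda(h)+o(\epsilon)$ [3, Thm. 7, Prop. 11]. For $d=2$ we have $\epsilon\Lambda(h)=\|\tilde{\mathbf B}\|_*$, and the $f_{il}$ can be taken to be multiples of the HGR maximal correlation functions.

### B. Noisy Common Randomness

Let $S$ be uniform on $\{\pm1\}^n$. Terminal $i$ observes $S_i$, obtained by flipping each bit of $S$ with probability $\delta\in(0,1/2)$, independently over bits and terminals. Corresponding bits at two terminals then have correlation $\rho\triangleq(1-2\delta)^2$, and $2\delta\le1-\rho\le4\delta$.

**Definition 2** (Simulation Rate). *In a scheme of length $m$, terminal $i$ produces $m$ symbols from $S_i$ and private randomness. Let $Q_m$ be the joint distribution of all outputs. The rate $R_\delta(P)\in[0,\infty]$ is the infimum of $\limsup_m(n\log2)/m$ over sequences of schemes with $D(Q_m\|P^m)=o(m)$.*

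We use the Bonami–Beckner hypercontractive inequality in the following form (see, e.g., [16, Chs. 9–10]).

**Lemma 3.** *For $f\colon\{\pm1\}^n\to\mathbb R$ and $q\ge1$, we have $\|\mathbb E[f(S_i)|S]\|_q\le\|f(S_i)\|_{1+(q-1)\rho}$.*

### C. Gaussian Configurations

An *$r$-family* is a jointly Gaussian tuple $G=(G_1,\dots,G_d)$ of standard vectors in $\mathbb R^\ell$ with $\mathbb E[G_iG_{i'}^{\mathrm T}]=r\mathbf I$ for $i\ne i'$. Two $r$-families $G,G'$ are *$z$-coupled* if they are jointly Gaussian and $\mathbb E[G_i(G'_{i'})^{\mathrm T}]=\gamma_{ii'}\mathbf I$ with $|\gamma_{ii'}|\le z$ for all $i,i'$.

**Definition 4** (Configuration). *A configuration is a collection of bounded measurable maps $\phi_i\colon\mathbb R^\ell\to\mathcal F_i$. It is even if $\phi_i(-g)=\phi_i(g)$, and centered if $\mathbb E\phi_i(G_i)=0$. Its amplitude is $\sup_{i,g}\|\phi_i(g)\|_\infty$, and its energy is $\mathcal E\triangleq\sum_i\mathbb E\|\phi_i(G_i)\|^2$. It generates $P$ at correlation $r$ if $\phi_i\ge-1$ and, for an $r$-family $G$ and all $x$,*

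$$\mathbb EF_x(G)=P(x),\qquad F_x(G)\triangleq P_0(x)\prod_i\big(1+\phi_i(G_i)(x_i)\big).$$

For a configuration generating $P_\epsilon$, we define

$$\mathcal I\triangleq\sum_i\mathbb E\,\mathsf D(\phi_i(G_i)),\qquad\Gamma(z)\triangleq\sup\sum_x\frac{\operatorname{Cov}(F_x(G),F_x(G'))}{P_\epsilon(x)},$$

where the supremum is over $z$-coupled $r$-families.

## III. Bounds on the Simulation Rate

### A. The Converse

We first reduce an arbitrary scheme to a single output position.

**Proposition 5.** *We have $R_\delta(P_\epsilon)\ge C(P_\epsilon)$. Moreover, let $\eta\in(0,1]$, and suppose that $R'\triangleq R_\delta(P_\epsilon)+2\epsilon^2\|h\|^2$ is finite. Then there are $n$ and maps $v_i\colon\{\pm1\}^n\to\mathcal F_i$ with $v_i\ge-1$ such that the features $u_i\triangleq\mathbb E[v_i(S_i)|S]$ satisfy*

$$\Big\|\mathbb E\bigotimes_{i\in A}u_i-\epsilon h_A\Big\|\le\epsilon^2,\qquad|A|\ge2,\tag{6a}$$

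$$\sum_i\mathbb E\,\mathsf D(u_i)\le(1+2\eta)R',\tag{6b}$$

$$\sum_i\mathbb E\|v_i(S_i)\|^2\le cR'/\eta.\tag{6c}$$

*Proof.* Take a sequence of schemes of rate at most $R\triangleq R_\delta(P_\epsilon)+\epsilon^2\|h\|^2$, and let $m\to\infty$. Let $X_{(j)}$ be the tuple of $j$th outputs. Write the distribution of its $i$th entry given $S_i$ as $P_{X_i}(1+v_{ij}(S_i))$, and let $u_{ij}\triangleq\mathbb E[v_{ij}(S_i)|S]$. Given $S$, the distribution of $X_{(j)}$ is $P_0\prod_i(1+u_{ij})$.

Divergence from a product distribution is superadditive. Hence the numbers $D_j\triangleq D(P_{X_{(j)}}\|P_\epsilon)$ have average $o(1)$, and

$$\sum_j\mathbb E\,D(P_{X_{(j)}|S}\|P_\epsilon)\le H(S)+D(Q_m\|P_\epsilon^m)\le m(R+o(1)).\tag{7}$$

There is thus a set $\mathcal J$ of $m-o(m)$ positions on which $D_j\to0$ uniformly. By (7), some $j\in\mathcal J$ has $I(S;X_{(j)})\le R+o(1)$. The function $C$ is lower semicontinuous, because the alphabet of $W$ in (1) can be bounded. So $C(P_\epsilon)\le R$. The same argument applies to every achievable rate, which proves the first claim.

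Next, let $I_j\triangleq\sum_i\mathbb E\,\mathsf D(u_{ij})$ and $E_j\triangleq\sum_i\mathbb E\|v_{ij}\|^2$. The $j$th term on the left of (7) equals $I_j-\mathbb E\log(P_\epsilon/P_0)(X_{(j)})$. The average of the subtracted terms tends to $D(P_\epsilon\|P_0)\le\epsilon^2\|h\|^2$, so the $I_j$ have average at most $R'+o(1)$.

Applying the argument of (7) to terminal $i$ alone, with $S_i$ in place of $S$, and using (4), we find that the $E_j$ have average at most $c_0R'+o(1)$ for a constant $c_0$. Some $j\in\mathcal J$ therefore satisfies

$$I_j+\eta E_j/c_0\le(1+\eta)R'+o(1).$$

For large $m$, this position gives (6b) and (6c), and $D_j\to0$ gives (6a). □

### B. Soft Covering with Noisy Bits

The independent codewords in Wyner's scheme are useless if a single bit of their index is flipped. We replace them by codewords that vary smoothly with the index. Let

$$J(\theta)\triangleq\frac{1+\theta}2\log(1+\theta)+\frac{1-\theta}2\log(1-\theta),$$

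so that $J(\theta)\ge\theta^2/2$ and $J(\theta)\to\log2$ as $\theta\to1$.

**Proposition 6.** *Let $p\ge1$ be an integer, $\theta\in(0,1)$, and $K\ge0$. Suppose that a configuration generates $P_\epsilon$ at correlation $r=\rho^p$, and that $\Gamma(q^p)\le Kq^2$ for $0\le q\le\theta$. Then*

$$R_\delta(P_\epsilon)\le(\log2)\max\{\mathcal I/J(\theta),\ 2K\}.$$

*Proof.* Fix $\lambda>\max\{\mathcal I/J(\theta),2K\}$ and let $n=\lceil\lambda m\rceil$. The codebook consists of independent centered Gaussian fields $g_1,\dots,g_m\colon\{\pm1\}^n\to\mathbb R^\ell$ with

$$\mathbb E[g_j(s)g_j(s')^{\mathrm T}]=(\langle s,s'\rangle/n)^p\,\mathbf I.$$

Explicitly, each coordinate is $n^{-p/2}\langle\xi,s^{\otimes p}\rangle$ for an independent standard Gaussian tensor $\xi$. Terminal $i$ draws its outputs independently, the $j$th from $P_{X_i}(1+\phi_i(g_j(S_i)))$.

Write $\omega=(S_1,\dots,S_d)$ and $g_j(\omega)=(g_j(S_i))_i$. The density of $Q_m$ with respect to $P_\epsilon^m$ is

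$$Z=\mathbb E_\omega L_\omega,\qquad L_\omega\triangleq\prod_{j=1}^m\frac{F_{x_{(j)}}(g_j(\omega))}{P_\epsilon(x_{(j)})}.$$

Let $\mathbb E_0$ denote expectation over the codebook and an independent sequence $(x_{(j)})_j\sim P_\epsilon^m$. It suffices to show that $\mathbb E_0[Z\log Z]=o(m)$.

We use the following continuity fact. For jointly Gaussian standard vectors $Y_1,\dots,Y_M$, bounded measurable maps $b_i$, and continuous $\Psi$, the expectation $\mathbb E\Psi(b_1(Y_1),\dots,b_M(Y_M))$ is continuous in the joint covariance. Indeed, the marginals are fixed, so replacing each $b_i$ by a bounded continuous approximation changes the expectation by a uniformly small amount.

*Truncation.* Call $\omega$ typical if $|\langle S_i,S_{i'}\rangle/n-\rho|\le n^{-1/3}$ for all $i\ne i'$. This has probability tending to one. Under the probability measure $\mathbb E_0[L_\omega\,\cdot\,]$, the variable $\log L_\omega$ is a sum of $m$ i.i.d. terms of bounded variance. By continuity, their mean tends, uniformly over typical $\omega$, to

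$$\mathbb E\,D(F(G)\|P_\epsilon)=\mathcal I-D(P_\epsilon\|P_0)<\lambda J(\theta).$$

Define $\tilde L_\omega\triangleq L_\omega\mathbb 1\{\omega\text{ typical},\ L_\omega\le e^{nJ(\theta)}\}$ and $\tilde Z\triangleq\mathbb E_\omega\tilde L_\omega$. Chebyshev's inequality gives $\mu\triangleq\mathbb E_0\tilde Z\to1$.

*Second moment.* Let $\omega'$ be an independent copy of $\omega$, and let $q\triangleq\max_{i,i'}|\langle S_i,S'_{i'}\rangle|/n$. By the Chernoff bound,

$$\mathbb P(q\ge t)\le2d^2e^{-nJ(t)}\le2d^2e^{-nt^2/2}.\tag{8}$$

Since $\mathbb E_0[\tilde L_\omega\tilde L_{\omega'}]\le e^{nJ(\theta)}$, the pairs with $q>\theta$ contribute at most $2d^2$ to $\mathbb E_0\tilde Z^2$. For typical pairs with $q\le\theta$, we have $\mathbb E_0[L_\omega L_{\omega'}]=\Xi^m$, where, uniformly,

$$\Xi\triangleq\sum_x\frac{\mathbb E[F_x(g_1(\omega))F_x(g_1(\omega'))]}{P_\epsilon(x)}\le1+Kq^2+o(1).$$

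To see this, take any sequence of such pairs with $n\to\infty$, and pass to a subsequence on which all normalized inner products converge, with $q\to q_*$. The limiting covariance is that of two $q_*^p$-coupled $r$-families. By continuity, $\lim\Xi\le1+\Gamma(q_*^p)\le1+Kq_*^2$.

Now $mK\le n/2$, and $q$ takes at most $n+1$ values. By (8), these pairs contribute at most

$$e^{o(m)}\,\mathbb Ee^{nq^2/2}\le2d^2(n+1)e^{o(m)}.$$

Hence $\mathbb E_0\tilde Z^2\le e^{o(m)}$.

*Conclusion.* Let $Z'\triangleq Z-\tilde Z$, so that $0\le Z'\le(\min_xP_\epsilon(x))^{-m}$. Convexity gives $Z\log Z\le\tilde Z\log(2\tilde Z)+Z'\log(2Z')$. By Jensen's inequality,

$$\mathbb E_0[Z\log Z]\le\log2+\mu\log\frac{\mathbb E_0\tilde Z^2}{\mu}+(1-\mu)\,m\log\frac1{\min_xP_\epsilon(x)}=o(m).\qquad□$$

**Corollary 7.** *If an even configuration generates $P_\epsilon$ at correlation $r=\rho^p$, then for every $\theta\in(0,1)$,*

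$$R_\delta(P_\epsilon)\le\max\Big\{\frac{\log2}{J(\theta)}\,\mathcal I,\ \frac{c\,\theta^{2p-2}}{(1-r)^2}\,\mathcal E\Big\}.\tag{9}$$

*Proof.* The covariance matrix of an $r$-family has eigenvalues at least $1-r$, and the cross-covariance of two $z$-coupled families has operator norm at most $dz$. Their canonical correlations are therefore at most $dz/(1-r)$.

Since $F_x$ is even, its Hermite expansion in canonical coordinates has no linear term. Mehler's formula then gives

$$\operatorname{Cov}(F_x(G),F_x(G'))\le\Big(\frac{dz}{1-r}\Big)^2\operatorname{Var}F_x(G).$$

Finally, $|F_x(G)-P_0(x)|\le c\sum_i\|\phi_i(G_i)\|$, so $\operatorname{Var}F_x(G)\le c\mathcal E$. Proposition 6 applies with $K=c\,\theta^{2p-2}\mathcal E/(1-r)^2$. □

### C. Constructing Configurations

Proposition 6 requires $P_\epsilon$ to be generated exactly. For a centered configuration, let $M_A\triangleq\mathbb E\bigotimes_{i\in A}\phi_i(G_i)$, and define the cumulants

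$$\kappa_A\triangleq\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{B\in\pi}M_B\ \in\mathcal F_A,\tag{10}$$

where $\pi$ ranges over the partitions of $A$. The moments and the cumulants determine each other. When centered configurations that use disjoint Gaussian coordinates are added, their cumulants add, and so do their energies.

A centered configuration of amplitude at most one generates $P_\epsilon$ if and only if $M_A=\epsilon h_A$ for all $|A|\ge2$. Let $\kappa_A^*$ be the corresponding cumulants. Only partitions with blocks of size at most $k$ contribute to them, so

$$\|\kappa_A^*\|\le c\,\epsilon^{\max\{1,\,|A|/k\}}.\tag{11}$$

The next lemma adjusts one cumulant at a time. Let

$$\beta_a(r)\triangleq\max\{2,\ 1+(a-1)r\}/a.$$

**Lemma 8.** *Fix $r_0>0$ and a set $A$ of size $a\ge2$. As $\tau\to0$, the following holds uniformly in $r\in[r_0,1]$ and in $T\in\mathcal F_A$ with $\|T\|\le\tau$. There is an even centered configuration with $\kappa_A=T$, all other cumulants zero, amplitude $o(1)$, and energy at most $\tau^{\beta_a(r)-o(1)}$.*

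*Proof.* Consider a scalar $r$-family, and let $\alpha_b\triangleq b/(1+(b-1)r)$. As $t\to\infty$, uniformly in $r$,

$$\mathbb P(|G_1|>t,\dots,|G_b|>t)=e^{-(\alpha_b+o(1))t^2/2}.\tag{12}$$

For the upper bound, some signed sum $\sum_{i\le b}\pm G_i$ must exceed $bt$, and each such sum has variance at most $b^2/\alpha_b$. For the lower bound, the average $\bar G$ of $G_1,\dots,G_b$ has variance $1/\alpha_b$ and is independent of the differences $G_i-\bar G$. It suffices that $\bar G>t+1$ and $\max_i|G_i-\bar G|\le1$, and the latter event has probability bounded away from zero.

Let $\psi(g)\triangleq\mathbb 1\{|g|>t\}-\mathbb P(|G_1|>t)$, so that $\mathbb E\psi^2\le e^{-t^2/2}$. Let $\kappa$ be the joint cumulant of $\psi(G_1),\dots,\psi(G_a)$, which equals that of the indicators. Every partition with at least two blocks satisfies

$$\sum_B\alpha_{|B|}\ge\frac a{1+(a-2)r}\ge\alpha_a+\frac{r_0}a.$$

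By (12), the partition with one block dominates, and $\kappa=e^{-(\alpha_a+o(1))t^2/2}$.

Expand $T$ in a product orthonormal basis, and consider a nonzero term $y\bigotimes_{i\in A}e_i$. For each of the $2^{a-1}$ vectors $s\in\{\pm1\}^A$ with $\prod_is_i=\operatorname{sgn}y$, take a new Gaussian coordinate $g$ and add

$$s_i\Big(\frac{|y|}{2^{a-1}\kappa}\Big)^{1/a}\psi(g)\,e_i$$

to $\phi_i$, for each $i\in A$. These components contribute exactly $y\bigotimes_ie_i$ to $\kappa_A$. They contribute nothing to $\kappa_B$ for $\emptyset\ne B\subsetneq A$, because $\sum_s\prod_{i\in B}s_i=0$, and nothing for $B\not\subseteq A$.

The resulting configuration has amplitude at most $c(\tau/\kappa)^{1/a}$ and energy at most $c(\tau/\kappa)^{2/a}e^{-t^2/2}$. If $t$ is a large constant, the amplitude is $o(1)$ and the energy is $O(\tau^{2/a})$. If instead $e^{-\alpha_at^2/2}=\tau^{1-\zeta}$ for fixed $\zeta\in(0,1)$, the amplitude is again $o(1)$ and the energy is $O(\tau^{(1-\zeta)/\alpha_a})$. We let $\zeta\to0$ slowly and take the better of the two choices. □

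## IV. The ϵ-Common Information as a Simulation Rate

In this section, limits are taken along any sequence of pairs $(\epsilon,\delta)$ with $\epsilon\to0$.

**Theorem 9.** *Let $k=2$ and $\delta\log(1/\epsilon)\to\infty$. Then $R_\delta(P_\epsilon)\ge\epsilon\Lambda(h)-o(\epsilon)$. If in addition $\delta\to0$, then*

$$R_\delta(P_\epsilon)=\epsilon\Lambda(h)+o(\epsilon).$$

*Proof.* For the lower bound, we may pass to a subsequence on which $R_\delta(P_\epsilon)=O(\epsilon)$. Fix $\eta$ and apply Proposition 5. Since $(1+2\delta)\rho\le1$, Lemma 3 and (6c) give $\|u_i(x_i)\|_{2+2\delta}=O(\sqrt\epsilon)$ for every $i$ and $x_i$. Hence

$$\mathbb E\big[u_i(x_i)^2\,\mathbb 1\{|u_i(x_i)|>\epsilon^{1/4}\}\big]\le\epsilon^{-\delta/2}\,\mathbb E|u_i(x_i)|^{2+2\delta}=O(\epsilon^{1+\delta/2})=o(\epsilon).$$

Thus the noise makes large perturbations of the marginals negligible.

The function $(1+y)\log(1+y)-y$ is nonnegative, and it is at least $y^2/(2+2\epsilon^{1/4})$ for $|y|\le\epsilon^{1/4}$. So (6b) yields

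$$\frac12\sum_i\mathbb E\|u_i\|^2\le(1+\epsilon^{1/4})(1+2\eta)R'+o(\epsilon).$$

By (6a) and the homogeneity and continuity of $\Lambda$, the left side is at least $\epsilon\Lambda(h)-o(\epsilon)$. Letting $\eta\to0$ proves the lower bound.

For the upper bound, let $p=\lceil\delta^{-1/2}\rceil$ and $r=\rho^p$. Then $2\delta\le1-r\le4p\delta\to0$, and $\theta^{2p-2}/(1-r)^2\to0$ for every fixed $\theta<1$.

Let $\psi(g)\triangleq\operatorname{sgn}(|g|-t_0)$, with $t_0$ chosen so that $\psi$ has Gaussian mean zero. For a scalar $r$-family, $\kappa\triangleq\mathbb E[\psi(G_1)\psi(G_2)]\to1$. With the features in (5), start from

$$\phi_i^\circ(g)\triangleq\sqrt{\epsilon/\kappa}\,\sum_l\psi(g_l)f_{il},\tag{13}$$

where $g_l$ is the $l$th coordinate of $g$. This configuration is even and centered, with amplitude $O(\sqrt\epsilon)$ and energy $2\epsilon\Lambda(h)/\kappa$. Its pairwise cumulants are exactly $\epsilon h_{\{i,i'\}}$.

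For $|A|=a\ge3$, its cumulant differs from $\kappa_A^*$ by $O(\epsilon^{a/2})$, by the amplitude bound and (11). Lemma 8 removes this difference with amplitude $o(1)$ and energy at most

$$\epsilon^{(1+(a-1)r)/2-o(1)}=o(\epsilon).$$

The sum of (13) and these corrections generates $P_\epsilon$. It has amplitude $o(1)$ and energy $\mathcal E=2\epsilon\Lambda(h)+o(\epsilon)$, so $\mathcal I=(1+o(1))\mathcal E/2$. Now (9) gives

$$R_\delta(P_\epsilon)\le\frac{\log2}{J(\theta)}\,\epsilon\Lambda(h)+o(\epsilon),$$

and we let $\theta\to1$. □

The lower bound covers every fixed $\delta>0$. A diagonal argument therefore gives, for $k=2$,

$$\lim_{\delta\downarrow0}\,\liminf_{\epsilon\to0}\frac{R_\delta(P_\epsilon)}\epsilon=\lim_{\delta\downarrow0}\,\limsup_{\epsilon\to0}\frac{R_\delta(P_\epsilon)}\epsilon=\Lambda(h).$$

In the example of Section I, any positive noise level thus raises the first-order rate from at most $2\epsilon\log N$ to at least $(N-1)\epsilon$. For $d=2$, the leading part (13) of the optimal scheme perturbs each marginal along its HGR maximal correlation functions, with signs computed from the noisy bits.

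We next show that the condition $\delta\log(1/\epsilon)\to\infty$ marks the correct threshold.

**Theorem 10.** *For every order $k$, we have $C(P_\epsilon)=O(\epsilon)$. If $\delta\log(1/\epsilon)\to0$, then*

$$R_\delta(P_\epsilon)=C(P_\epsilon)+o(\epsilon).$$

*Proof.* The lower bound is in Proposition 5. For the upper bound, let $p\to\infty$ so slowly that $r=\rho^p$ satisfies $(1-r)\log(1/\epsilon)\to0$.

*An adjustable auxiliary variable.* Fix $\epsilon_0>0$ with $P_{\epsilon_0}\ge P_0/2$, and fix $\eta\in(0,1]$. Let $\mathcal V$ be the compact convex set of distributions $\nu\ge P_{\epsilon_0}/2$. For $\nu\in\mathcal V$, define $W$ as follows.

- With probability $1-\eta$, it is an optimal auxiliary variable for $C(P_\epsilon)$, with at most $c$ values.
- With probability $\eta(1-\epsilon/\epsilon_0)$, it is a new symbol with conditional distribution $P_0$.
- For each $x$, with probability $\eta\epsilon\nu(x)/\epsilon_0$, it is a new symbol whose conditional distribution is the point mass at $x$.

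Write the conditional distributions as $P_0\prod_i(1+u_i(w))$. Their mixture is $P_\epsilon+(\eta\epsilon/\epsilon_0)(\nu-P_{\epsilon_0})$, and

$$\sum_i\mathbb E\,\mathsf D(u_i(W))\le(1-\eta)\big(C(P_\epsilon)+c\epsilon^2\big)+c\eta\epsilon.\tag{14}$$

Taking $\eta=1$ and $\nu=P_{\epsilon_0}$ shows that $C(P_\epsilon)\le c\epsilon$. By (4) and (14), for every $\eta$ and $\nu$ we then have $\mathbb E\|u_i(W)\|^2\le c\epsilon$.

Label the values of positive probability $1,2,\dots$ in decreasing order of their probabilities at $\nu=P_{\epsilon_0}$. These probabilities vary by at most a constant factor over $\mathcal V$, so $\pi_w\triangleq\mathbb P(W\ge w)\le c\,\mathbb P(W=w)$. For $w\ge2$, the jumps $b_w\triangleq\max_i\|u_i(w)-u_i(w-1)\|$ therefore satisfy

$$b_w\le c,\qquad b_w^2\pi_w\le c\epsilon.\tag{15}$$

Take $\ell=1$, define $t_w$ by $\mathbb P(|G_1|\ge t_w)=\pi_w$, and let

$$\phi_i(g)\triangleq u_i(1)+\sum_{w\ge2}\big(u_i(w)-u_i(w-1)\big)\mathbb 1\{|g|\ge t_w\}.$$

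Then $(\phi_i(G_1))_i$ is distributed as $(u_i(W))_i$, and $\mathcal I$ is the left side of (14). We will use the standard bounds

$$\pi_w\le e^{-t_w^2/2}\le c(1+t_w)\pi_w.\tag{16}$$

*Generating $P_\epsilon$ exactly.* By Plackett's identity [17],

$$\mathbb P(G_1\ge t>G_2)=\int_r^1\frac{e^{-t^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds\le c\sqrt{1-r}\,e^{-t^2/2}.$$

If $\pi_w\ge\epsilon^2$, then $t_w^2\le4\log(1/\epsilon)$ by (16). In this case the indicators of $|G_1|\ge t_w$ and $|G_i|\ge t_w$ differ with probability $o(\pi_w)$. If $\pi_w<\epsilon^2$, they differ with probability at most $2\epsilon^2$. With (15), we obtain

$$\mathbb E\|\phi_i(G_i)-\phi_i(G_1)\|^2=o(\epsilon),$$

uniformly in $\nu$.

In each moment $\mathbb E\bigotimes_{i\in A}\phi_i(G_i)$, replace $G_i$ by $G_1$ one factor at a time. For $|A|=1$ nothing changes. For $|A|\ge2$, each replacement changes the moment by $o(\epsilon)$, by the Cauchy–Schwarz inequality: a second factor has mean square $O(\epsilon)$, and the remaining factors are bounded. The distribution generated at correlation $r$ is thus

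$$P_\epsilon+(\eta\epsilon/\epsilon_0)(\nu-P_{\epsilon_0})+\Delta(\nu),$$

where $\Delta$ is continuous, has total mass zero, and is uniformly $o(\epsilon)$.

For small $\epsilon$, the map $\nu\mapsto P_{\epsilon_0}-\epsilon_0\Delta(\nu)/(\eta\epsilon)$ sends $\mathcal V$ into itself. By Brouwer's theorem it has a fixed point, and there the configuration generates $P_\epsilon$.

*Bounding $\Gamma$.* Let $G,G'$ be $z$-coupled with $z\le1/2$, and let $\mathbb E_s$ denote expectation when their cross-covariance is multiplied by $s$. After mollifying the step functions $\phi_i$, the Gaussian interpolation formula gives

$$\operatorname{Cov}(F_x(G),F_x(G'))=\int_0^1\sum_{i,i'}\gamma_{ii'}\,\mathbb E_s\big[\partial_iF_x(G)\,\partial_{i'}F_x(G')\big]\,ds.$$

Here $|\partial_iF_x(G)|\le c\|\phi_i'(G_i)\|$, and the density of $(G_i,G'_{i'})$ at $(y,y')$ is at most $ce^{-(y^2+y'^2)/3}$. Removing the mollification, and noting that $e^{-t_w^2/3}\le c\sqrt{\pi_w}$ by (16), we obtain from (15)

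$$\Gamma(z)\le cz\Big(\sum_{w\ge2}b_we^{-t_w^2/3}\Big)^2\le cz\epsilon.$$

For fixed $\theta<1$, we eventually have $\theta^p\le1/2$. Proposition 6 then applies with $K=c\epsilon\theta^{p-2}=o(\epsilon)$, and (14) gives

$$R_\delta(P_\epsilon)\le\frac{\log2}{J(\theta)}\big(C(P_\epsilon)+c\eta\epsilon\big)+o(\epsilon).$$

We let $\theta\to1$ and $\eta\to0$. □

## V. Higher-Order Interactions of Multiple Random Variables

Without noise, every direction $h$ can be simulated at rate $O(\epsilon)$. Above the noise threshold, this remains true only for the pairwise class $\hat{\mathcal P}$.

**Theorem 11.** *Let $k\ge3$. If $\delta\log(1/\epsilon)\to\infty$, then $R_\delta(P_\epsilon)/\epsilon\to\infty$. For fixed $\delta\in(0,1/2)$,*

$$\lim_{\epsilon\to0}\frac{\log R_\delta(P_\epsilon)}{\log\epsilon}=\beta_k(\rho)=\frac{\max\{2,\ 1+(k-1)\rho\}}k.$$

*Proof.* Write $\beta=\beta_k(\rho)$. For the lower bound, we may assume that the rate is finite and apply Proposition 5 with $\eta=1$. Choose $A$ of size $k$ and $x$ with $h_A(x)\ne0$. For small $\epsilon$,

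$$\frac\epsilon c\le\Big|\mathbb E\prod_{i\in A}u_i(x_i)\Big|\le\prod_{i\in A}\|u_i(x_i)\|_k\le\prod_{i\in A}\|v_i(S_i)(x_i)\|_{k\beta}\le(cR')^{1/\beta}.$$

The first three steps use (6a), Hölder's inequality, and Lemma 3. The last uses (6c), together with $k\beta\ge2$ and the boundedness of the $v_i$. Since $\beta\le1$, we obtain $R_\delta(P_\epsilon)\ge\epsilon^\beta/c$, uniformly in $\delta$. For $k\ge3$ we have $1-\beta\ge\delta/2$, which proves the first claim.

For the upper bound, take $p=1$ and $r=\rho$. For each $A$, of size $a\ge2$, realize $\kappa_A^*$ by Lemma 8. By (11), this requires energy at most

$$\epsilon^{\max\{1,\,a/k\}\,\beta_a(\rho)-o(1)}\le\epsilon^{\beta-o(1)},$$

because $\beta_a(\rho)$ is nonincreasing in $a$ and $a\beta_a(\rho)$ is nondecreasing in $a$. The sum of these configurations has amplitude $o(1)$ and generates $P_\epsilon$. Since $\mathcal I\le\mathcal E$ by (4), Corollary 7 with $\theta=1/2$ gives $R_\delta(P_\epsilon)\le\epsilon^{\beta-o(1)}$. □

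The exponent has a transition at $\rho=1/(k-1)$. Below this value, it is attained by producing the interactions of order $k$ with small perturbations at every position. Above it, the exponent is attained by much larger perturbations at rare positions, even though the terminals usually disagree about which positions these are.

We have not determined the first-order rate when $\delta\log(1/\epsilon)$ tends to a positive constant, or the exact leading constant when $\delta$ is fixed.
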